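# The Exact Regret Constant of Sparse Linear Bandits with Covariates at Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MCP-Bandit algorithm of Wang, Wei and Yao rests on an estimator that matches the oracle who knows the significant covariates. Its regret bound is $O(s^2(s+\log d)\log T)$. We determine how far the coefficient of $\log T$ can be lowered when the dimension $d$ is fixed and $T\to\infty$. We assume Gaussian noise, bounded sparse parameters, an intercept, and bounded i.i.d. covariates with a nonsingular second-moment matrix. For every such covariate distribution and almost every parameter with given supports, the smallest regret of a uniformly good policy is $(B+G+o(1))\log T$. Here $B$ is the cost of locating the decision boundaries, expressed through the Hessian of the optimal expected reward, and $G$ is a Graves–Lai exploration cost. A single policy, which is not computationally efficient, attains this constant without knowing the covariate distribution. No margin, arm-optimality, compatibility or minimum-signal condition is imposed. The constant $B$ always equals its oracle value, but $G$ need not. In a two-armed example with covariates on a cube, constant gap $\gamma$ and exactly $s$ active coefficients, the oracle's regret constant is attainable if and only if $\beta_{\min}\ge 2\gamma/(s+1)$.

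## 1. Introduction

A decision-maker who personalizes treatments or advertisements often records many covariates per user, although only a few affect the outcome. For this setting, Wang et al. [2018] combine forced sampling with the minimax concave penalty (MCP). Their estimator coincides with the oracle least squares estimator with high probability. Under margin, arm-optimality, compatibility and minimum-signal conditions, they bound the regret by $O(s^2(s+\log d)\log T)$.

The order $\log T$ cannot be improved in general, which leaves two questions. What is the smallest possible coefficient of $\log T$? And does the oracle property of the estimator carry over to the regret?

We answer both questions in fixed dimension, for almost every parameter. The answer involves the optimal expected reward
$$W(\beta)=\mathbb E\max_k x^\top\beta_k .$$
This function is convex, so it has a Hessian $H$ almost everywhere, whatever the distribution of $x$. That Hessian takes the place of the margin condition.

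Our contributions are as follows.

1. **A lower bound.** Every policy has regret at least $(B-o(1))\log T$ at almost every parameter. Here $B=\frac{\sigma^2}{2}\operatorname{tr}(HJ^+)$, and $J$ is the design matrix generated by optimal play. A uniformly good policy pays an exploration cost $G\log T$ in addition.
2. **A matching policy.** One uniformly good policy attains $B+G$ at almost every parameter, for every admissible covariate distribution.
3. **The oracle property for regret.** Knowing the supports does not change $B$. It can lower $G$, and we give examples where it does so by a factor of order $d$, or exactly when the minimum signal falls below a sharp threshold.

The remainder $o(\log T)$ depends on the instance, including $d$. Our results therefore identify the leading constant, but they do not replace finite-time bounds when $d\gg T$.

## 2. Literature Review

The first related stream studies the order of the regret. Goldenshluger & Zeevi [2013] prove that $\log T$ is the minimax order in low dimension under a margin condition. Bastani & Bayati [2020] and Wang et al. [2018] treat sparse parameters. Later work sharpens the rates or weakens the design conditions [Li et al., 2021; Ariu et al., 2022; Lee et al., 2025; Liu & Song, 2025]. In particular, Ariu et al. remove $d$ from the coefficient of $\log T$ in a shared-parameter model. These bounds hold up to unspecified constants and require conditions on the covariates near the decision boundary or on the optimal regions.

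The second stream studies exact constants, beginning with Lai & Robbins [1985] and Graves & Lai [1997]. Lattimore & Szepesvári [2017] find the constant for linear bandits with finitely many actions, and Hao et al. [2020] do so for finitely many contexts. These are the closest results to ours. With finitely many contexts, $W$ is piecewise linear and $B=0$ almost everywhere. Woodroofe [1979] analyzes a Bayesian one-armed problem with a covariate, and Kim et al. [2021] extend the Lai–Robbins argument to parametric models with covariates. To our knowledge, the exact constant has not been identified for linear response bandits with general covariate distributions, even without sparsity.

Our proofs borrow three ideas. The program defining $G$ and the change of measure behind it come from Graves & Lai. The pattern of planning from a pilot estimate and then verifying follows Lattimore & Szepesvári and Dong & Ma [2023]. The almost-everywhere bound on $B$ adapts the coding argument of Rissanen [1984]; see also Barron & Hengartner [1998].

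## 3. Model Settings

In round $t$, the decision-maker observes $x_t\in\mathbb R^d$, pulls one of $K\ge2$ arms $a_t$, and receives $y_t=x_t^\top\beta_{a_t}+\epsilon_t$. Policies may be randomized and do not depend on the horizon. The gap of arm $k$ and the regret are
$$\Delta_k(x)=\max_l x^\top\beta_l-x^\top\beta_k,\qquad R_T(\beta)=\mathbb E\sum_{t\le T}\Delta_{a_t}(x_t).$$
We make three assumptions throughout.

**A.1 (Covariates).** The $x_t$ are i.i.d. from a distribution $P$ with support $\mathcal X\subset[-1,1]^d$. The first coordinate equals one, and $\Sigma=\mathbb E\,xx^\top$ is nonsingular.

**A.2 (Noise).** The $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$ with known $\sigma>0$, independent of the covariates.

**A.3 (Parameter set).** Each arm has a known family $\mathcal S_k$ of index sets containing $1$, closed under taking subsets that contain $1$. The vector $\beta_k$ lies in
$$\Theta_k=\{b:\|b\|_1\le\bar b,\ \operatorname{supp}(b)\subset S\text{ for some }S\in\mathcal S_k\},$$
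where $\bar b$ is known. We write $\Theta=\prod_k\Theta_k$.

Let $S_k=\{1\}\cup\operatorname{supp}(\beta_k)$ and $E=\prod_k\mathbb R^{S_k}$. The *sparse model* allows all supports of size at most $s$. The *oracle model* of $\beta$ allows only subsets of $S_k$. The phrase *almost every $\beta$* refers to Lebesgue measure on $E\cap\Theta$, separately for each choice of supports.

A policy is **uniformly good** if, for every $\beta\in\Theta$ and all $\eta,a>0$, the expected number of rounds $t\le T$ with $\Delta_{a_t}(x_t)\ge\eta$ is $o(T^a)$. This is implied by the usual requirement that $R_T(\beta)=o(T^a)$ for all $\beta$ and $a$.

### 3.1 Regular Parameters

Let $g_k(x)=x^\top\beta_k-\max_{l\ne k}x^\top\beta_l$, and define
$$V_k(\tau)=\operatorname{span}\{x\in\mathcal X:g_k(x)>\tau\},\qquad V_k=V_k(0).$$
Optimal play reveals $\beta_k$ only on $V_k$. We write $\Pi_k$ for the orthogonal projection onto $V_k$.

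The perturbations of $\beta_k$ that optimal play cannot see form the compact set
$$\mathcal N_k=\{v\perp V_k:\beta_k+v\in\Theta_k\}.$$
The ones that change the optimal decision form
$$\mathcal D_k=\{v\in\mathcal N_k:\psi_k(v)>0\},\qquad \psi_k(v)=\sup_{x\in\mathcal X\setminus V_k}\{x^\top v-\Delta_k(x)\},$$
where $\sup\emptyset=-\infty$.

From now on, $W$ is regarded as a function on $E$. We call $\beta$ **regular** if the following conditions hold for all $k$.

- **R1.** $W$ is differentiable at $\beta$, and there is a matrix $H\succeq0$ such that, as $w\to0$ in $E$,
$$D(w):=W(\beta+w)-W(\beta)-\langle\nabla W(\beta),w\rangle=\tfrac12w^\top Hw+o(\|w\|^2),$$
$$\sup_{m\in\partial W(\beta+w)}\|m-\nabla W(\beta)-Hw\|=o(\|w\|).$$
- **R2.** $V_k(-h)=V_k(h)$ for some $h>0$.
- **R3.** The closure of $\mathcal D_k$ is $\{v\in\mathcal N_k:\psi_k(v)\ge0\}$.
- **R4.** If $S\in\mathcal S_k$ and $\Pi_k\beta_k\in\Pi_k\mathbb R^S$, then $\Pi_k\mathbb R^{S_k}\subset\Pi_k\mathbb R^S$.

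### 3.2 The Two Constants

Let $\Sigma_k=\mathbb E[xx^\top\mathbf 1\{g_k(x)>0\}]$. Let $J$ be the block-diagonal matrix with blocks $(\Sigma_k)_{S_kS_k}$, and let $J^+$ be its pseudo-inverse. The *boundary constant* is
$$B=\frac{\sigma^2}{2}\operatorname{tr}(HJ^+).$$
The *exploration constant* is $G=\sum_kG_k$, where
$$G_k=\inf\Big\{\int\Delta_k\,d\mu:\ \int(x^\top v)^2d\mu(x)\ge2\sigma^2\ \text{ for all }v\in\mathcal D_k\Big\}\tag{1}$$
and $\mu$ ranges over finite measures on $\mathcal X\setminus V_k$.

**Lemma 1.** *Almost every $\beta$ is regular. At a regular $\beta$:*

*(a) the optimal arm is almost surely unique;*

*(b) $\Delta_k\ge h$ on $\mathcal X\setminus V_k$, and $\Sigma_k$ has range $V_k$;*

*(c) $\ker J\subset\ker H$;*

*(d) $G_k$ is finite, and finitely supported measures suffice in (1).*

## 4. The Plan-and-Verify Algorithm and Its Regret

### 4.1 The Algorithm

Epoch $j$ consists of the rounds $t_{j-1}<t\le t_j$, where $t_0=0$ and $t_j=\lceil Ke^{j^2}\rceil$. Each round is either a *probe* or an *exploitation round*. There are three types of probes: uniform probes, planned probes and alarms.

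**Planning.** Each epoch opens with one uniform probe of each arm. Let $\bar\beta_k$ be the least squares estimate from the $j$ opening probes of arm $k$ so far, and let $\bar\Delta_k$ be the resulting estimated gap. Using the menu $\mathcal M=\{x_1,\dots,x_j\}$, set
$$\bar V_k=\operatorname{span}\{x\in\mathcal M:\bar\Delta_k(x)=0\}.$$
Let $\bar{\mathcal D}_k$ consist of the $b\in\Theta_k$ such that
$$\|\Pi_{\bar V_k}(b-\bar\beta_k)\|\le j^{-1/3}\quad\text{and}\quad x^\top(b-\bar\beta_k)\ge\bar\Delta_k(x)\ \text{ for some }x\in\mathcal M\setminus\bar V_k.$$
The *plan* of arm $k$ is a multiset of at most $j^2$ points of $\mathcal M\setminus\bar V_k$. It minimizes $\sum_x\bar\Delta_k(x)$ subject to
$$\sum_x\big(x^\top(b-\bar\beta_k)\big)^2\ge4\sigma^2j\quad\text{for all }b\in\bar{\mathcal D}_k.\tag{2}$$
The plan is empty if (2) is infeasible. Plans expire at the end of their epoch.

**Verification.** Consider a set of past pulls of arm $k$, with Gram matrix $M=\sum x_\tau x_\tau^\top$. A vector $b$ *passes* on this set if
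$$\Big\|\sum x_\tau(y_\tau-x_\tau^\top b)\Big\|^2_{(I+M)^{-1}}\le\sigma^2\big(2(j+2)^2+\log\det(I+M)\big).$$
Let $\mathcal B_k$ contain the $b\in\Theta_k$ that pass both on all past pulls of arm $k$ and on all its past probes. Let $U_k(x)$ and $L_k(x)$ be the maximum and minimum of $x^\top b$ over $\mathcal B_k$.

Arm $k$ is a *candidate* at $x$ if $U_k(x)\ge\max_lL_l(x)-1/j$. A candidate is *unresolved* if $U_k(x)-L_k(x)>1/j$ and it has had fewer than $j^5$ uniform probes. If some $\mathcal B_k$ is empty, all arms are candidates and none is unresolved.

**Estimation.** Take the exploitation pulls of arm $k$ in the previous and current epochs, with design matrix $X$. Choose $S\in\mathcal S_k$ to minimize
$$\mathrm{RSS}(S)+j^3\operatorname{rank}(X_S),$$
where $\mathrm{RSS}(S)$ is the residual sum of squares on columns $S$. Let $\hat\beta_k$ be a least squares fit on those columns.

**Decision.** After the opening probes, apply the first rule that fits, breaking ties in a fixed way.

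1. If the previous round was an alarm for arm $k$, pull $k$. This is a uniform probe.
2. If $x_t$ is within $\ell_\infty$ distance $1/j$ of an unserved entry in the plan of arm $k$, pull $k$ and mark the entry served. This is a planned probe.
3. If some arm is unresolved at $x_t$, pull it. This is an alarm.
4. Otherwise, pull the candidate that maximizes $x_t^\top\hat\beta_k$. This is an exploitation round.

The algorithm uses only $\sigma$ and the sets $\Theta_k$.

### 4.2 Main Results

**Theorem 1 (Lower bound).** *Assume A.1–A.3 and fix a policy, which may know $P$. For almost every $\beta$,*
$$\liminf_{T\to\infty}R_T(\beta)/\log T\ge B.$$
*If the policy is uniformly good, this limit inferior is at least $B+G$ for almost every $\beta$, and at least $G$ for every regular $\beta$.*

**Theorem 2 (Upper bound).** *Assume A.1–A.3. The Plan-and-Verify algorithm is uniformly good, and at every regular $\beta$,*
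$$\limsup_{T\to\infty}R_T(\beta)/\log T\le B+G.$$
*Hence its regret satisfies $R_T(\beta)/\log T\to B+G$ for almost every $\beta$.*

The exceptional set in Theorem 1 cannot be dropped from the first statement. A policy that always plays optimally for one fixed parameter has no regret at that parameter.

For an example, let the non-intercept covariates be uniform on the cube. Take two arms with a common support $S\supset\{1,2\}$ and $\beta_1-\beta_2=\gamma e_2$, where $\gamma>0$. On $S$, the diagonal blocks of $H$ are $\mathbb E[xx^\top\mid x^\top e_2=0]/(2\gamma)$. Each arm contributes $(|S|+2)/\gamma$ to $\operatorname{tr}(HJ^+)$, so
$$B=\sigma^2(|S|+2)/\gamma,\qquad G=0.$$

The next corollary bounds the constant under conditions of the type used by Wang et al. It imposes compatibility on all $2s$-sparse vectors rather than on the cone of the true support.

**Corollary 1.** *Let $\beta$ be regular in the sparse model. Suppose that $\mathbb P(0<|x^\top(\beta_k-\beta_l)|\le\kappa)\le C_0\kappa$ for all $k\ne l$ and $\kappa>0$. Suppose also that each arm satisfies one of two conditions: either $\Delta_k\ge h_0>0$ on $\mathcal X$, or $v^\top\Sigma_kv\ge\phi_*\|v\|_1^2/s$ for all $2s$-sparse $v$. Then*
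$$B+G\le\frac{\sigma^2s}{\phi_*}\Big(\frac{K^2C_0}{2}+\frac{4K\bar b}{h_0^2}\Big).$$

Thus, under these conditions, the optimal coefficient is at most linear in $s$, with no dependence on $d$.

### 4.3 The Oracle Property for Regret

Both theorems also apply to the oracle model. Its boundary constant is the same $B$, because $H$ and $J$ involve only the true supports. We denote its exploration constant by $G^{\rm or}$. The oracle's regret constant is attainable in the sparse model when $G=G^{\rm or}$.

**Corollary 2.** *Consider the sparse model with $2\le s<d$.*

*(a) If the non-intercept covariates have a density and every arm is uniquely optimal with positive probability, then $G=G^{\rm or}=0$.*

*(b) Let the non-intercept covariates be uniform on $[-1,1]^{d-1}$. Let $K=2$, $\beta_1=\beta_2+\gamma e_1$ with $\gamma>0$, and $\bar b\ge\|\beta_2\|_1+2\gamma$. Then $\beta$ is regular in both models, $B=0$, and $G^{\rm or}=2\sigma^2|S_2|/\gamma$. If $|S_2|<s$, then $G\ge2\sigma^2s/\gamma>G^{\rm or}$. If $|S_2|=s$, then*
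$$G=G^{\rm or}\iff\beta_{\min}:=\min_{l\in S_2\setminus\{1\}}|\beta_{2,l}|\ \ge\ \frac{2\gamma}{s+1}.$$

*(c) Let $P$ be uniform on $\{e_1,e_1+e_2,\dots,e_1+e_d\}$ with $d\ge12$. Let $K=2$, $\beta_1=\gamma e_1$, $\beta_2=0$ and $\bar b>\gamma>0$. The compatibility condition holds at the true support with an absolute constant, and the oracle's regret constant is $2\sigma^2/\gamma$. Yet every uniformly good policy has $\liminf R_T/\log T\ge2\sigma^2(d-1)/\gamma$.*

The threshold in (b) does not involve $\sigma$, $d$ or $T$. A suboptimal arm receives only order $\log T$ pulls, and errors about it must be excluded at confidence level $1/T$, so these factors cancel.

Part (c) shows a limit of guarantees of order $\log d\cdot\log T$. For large $d$, a policy that achieves this order whenever compatibility holds at the true support cannot be uniformly good over all sparse parameters.

## 5. Key Steps of the Regret Analysis

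Let $R_T^{\rm out}$ be the expected regret from rounds with $x_t\notin V_{a_t}$.

**Proposition 1 (Cost of exploration).** *If the policy is uniformly good and R2 holds at $\beta$, then $\liminf R_T^{\rm out}/\log T\ge G$.*

Write $\pi_t(k\mid x)$ for the probability of pulling arm $k$ in round $t$, given the past and $x_t=x$. Define
$$m_t=\Big(\int x_{S_k}\,\pi_t(k\mid x)\,dP(x)\Big)_{k\le K}\in E.$$
The conditional regret of round $t$ is $r_t=W(\beta)-\langle m_t,\beta\rangle$. We view $m_t$ as the policy's implicit estimate of $\nabla W(\beta)$.

**Proposition 2 (Cost of estimation).** *Fix a policy, the supports and $u\in E$. For almost every $\beta$ with $u^\top Hu>0$, and all $\delta,\varepsilon>0$,*
$$\liminf_{T\to\infty}\frac{\varepsilon R_T+\sum_{t\le T}\mathbb E\min\{\langle u,m_t-\nabla W(\beta)\rangle^2,\delta^2\}}{\log T}\ge\sigma^2\frac{(u^\top Hu)^2}{u^\top Ju}.$$

The remaining propositions concern the algorithm. Let $M_k$ be the Gram matrix of all past pulls of arm $k$. Constants $c,C$ and the threshold for "large $j$" may depend on the instance.

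**Proposition 3 (Safety).** *The first $j$ epochs contain $O(j^5)$ probes. For every $\beta\in\Theta$ and large $j$, the following hold throughout epoch $j$, outside an event of probability $O(e^{-(j+2)^2})$.*

*(a) $\beta_k\in\mathcal B_k$, and $v^\top M_kv\le Cj^2$ whenever $\beta_k+v\in\mathcal B_k$.*

*(b) At any $x\in\mathcal X$ where no arm is unresolved, all arms with gap at most $1/j$ are candidates, and all candidates have gap at most $3/j$.*

**Proposition 4 (Exploitation).** *At a regular $\beta$, the exploitation rounds up to $T$ have expected regret at most $(B+o(1))\log T$.*

**Proposition 5 (Probing).** *At a regular $\beta$, the probes in the first $j$ epochs have expected regret at most $(G+o(1))j^2$.*

## 6. Conclusion

At almost every parameter, the optimal logarithmic regret splits into a boundary cost and an exploration cost. The oracle property of sparse estimators extends to the first cost but not always to the second. It remains open whether the exact constant can be attained efficiently, and what it becomes when $d$ grows with $T$.

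## Proof of Lemma 1

We first show that each regularity condition holds almost everywhere.

*R1.* This is Alexandrov's theorem. A finite convex function on a Euclidean space admits both expansions in R1 at almost every point [Villani, 2009, Theorem 14.25].

*R2.* The subspaces $V_k(\tau)$ are nested, so they change at no more than $d$ values of $\tau$. Changing the intercept of arm $k$ translates $\tau$. Hence R2 fails at finitely many points of each line in that direction.

A small change of $\beta$ changes $g_k$ uniformly little. So the set where R2 holds is open, and $V_k$ is locally constant on it. Fubini's theorem shows that its complement is null.

*R3.* For a closed ball $O$ with rational center and radius, let $f_O=\max_{v\in\mathcal N_k\cap O}\psi_k(v)$. On the set where R2 holds, $f_O$ is upper semicontinuous in $\beta$ and hence measurable.

Add $\tau$ to the intercepts of all arms other than $k$. On each of the finitely many intervals where $V_k$ is constant, $\mathcal N_k$ is unchanged and $f_O$ has the form $\text{const}-\tau$. By Fubini's theorem, almost every $\beta$ has $f_O\ne0$ for every $O$. At such a $\beta$, each ball containing a zero of $\psi_k$ in $\mathcal N_k$ meets $\mathcal D_k$. This gives R3.

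*R4.* On a neighborhood where $V_k$ is constant, R4 fails only if $\beta_k$ lies in one of finitely many proper subspaces of $\mathbb R^{S_k}$.

We now prove the four claims.

(a) A tie for the optimum with positive probability would make $W$ nondifferentiable in some intercept.

(b) If $x\in\mathcal X\setminus V_k$, then $x\notin V_k(-h)$, so $g_k(x)\le-h$. The set $\{g_k>0\}$ is relatively open in the support of $P$, so its span equals the range of $\Sigma_k$.

(c) If $Ju=0$, then $u_k\perp V_k$ for all $k$. By (b), $W(\beta+\theta u)=W(\beta)$ for small $\theta$. Hence $u^\top Hu=0$, and so $Hu=0$.

(d) Every $v\in\mathcal D_k$ has $\|v\|_1\ge h$ and is orthogonal to $V_k$. Since $\Sigma\succ0$, a multiple of $P$ restricted to $\mathcal X\setminus V_k$ is feasible. Carathéodory's theorem, applied to $(xx^\top,\Delta_k(x))$, gives finite support. □

## Proof of Proposition 1

Fix $k$. For measurable $A\subset\mathcal X\setminus V_k$, define
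$$\mu_T(A)=\frac1{\log T}\sum_{t\le T}\mathbb P(a_t=k,\ x_t\in A).$$
Take $v\in\mathcal D_k$, and obtain $\beta'$ by replacing $\beta_k$ with $\beta_k+v$. There is a set $A\subset\mathcal X\setminus V_k$ of positive probability on which arm $k$ wins by a fixed margin under $\beta'$. Under $\beta$, its gap on $A$ is at least $h$.

Let $F$ be the event that arm $k$ is pulled on $A$ at least $P(A)T/2$ times by round $T$. Uniform goodness, Markov's inequality and concentration of the number of visits to $A$ give
$$\mathbb P_\beta(F)+\mathbb P_{\beta'}(F^c)=o(T^{a-1})\quad\text{for every }a>0.$$
By the Bretagnolle–Huber inequality, the left side is at least $\frac12e^{-\mathrm{KL}}$, where KL is the divergence between the two laws of the history. Since $v\perp V_k$,
$$\mathrm{KL}=\frac{\log T}{2\sigma^2}\int(x^\top v)^2d\mu_T .$$
Therefore $\liminf\int(x^\top v)^2d\mu_T\ge2\sigma^2$.

Now take a subsequence attaining $\liminf\int\Delta_k\,d\mu_T$, which we may assume is finite. Since $\Delta_k\ge h$, the masses of $\mu_T$ are bounded along it. Pass to a further subsequence on which $\int xx^\top d\mu_T$ converges.

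The set $\mathcal D_k$ is bounded, so for each $\varepsilon>0$ the measure $(1+\varepsilon)\mu_T$ is eventually feasible in (1). Hence $\liminf\int\Delta_k\,d\mu_T\ge G_k$. Summing over $k$ completes the proof. □

## Proof of Proposition 2

All quantities are measurable in $\beta$. By Fubini's theorem, it suffices to prove the claim for almost every $\theta$ on each line $\beta=\beta^0+\theta u$. There are three steps:

1. turn the policy's decisions into estimates of $\theta$;
2. bound from below the divergence to a law built from these estimates;
3. bound the same divergence from above.

*Step 1.* At regular points of the line, put $\varphi(\theta)=\langle u,\nabla W(\beta^0+\theta u)\rangle$. For a rational $c>0$ and a closed rational interval $I$, let $A_{c,I}$ contain the regular $\theta\in I$ satisfying
$$|\varphi(\theta')-\varphi(\theta)|\ge c|\theta'-\theta|\quad\text{for all regular }\theta'\in I.$$
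By R1, a regular $\theta$ with $u^\top Hu>c$ belongs to $A_{c,I}$ for all sufficiently short intervals $I\ni\theta$.

The inverse of $\varphi$ on $\varphi(A_{c,I})$ is $1/c$-Lipschitz. Extend it to a $1/c$-Lipschitz map $f:\mathbb R\to I$, and set $\hat\theta_t=f(\langle u,m_t\rangle)$. This depends only on the history before round $t$. For $\theta\in A_{c,I}$,
$$|\hat\theta_t-\theta|\le\min\{|z_t|/c,\ |I|\},\qquad z_t=\langle u,m_t-\nabla W(\beta)\rangle.\tag{3}$$

Let $Q$ be the law of the history when the reward in round $t$ is generated with parameter $\beta^0+\hat\theta_tu$. This law depends on $(c,I)$ but not on $\theta$.

*Step 2.* Put $w_t=x_t^\top u_{a_t}$, and let $\check\theta_T$ be the least squares estimate of $\theta$ from $T$ rounds, taken to be zero if all $w_t$ vanish. For rational $a\in(0,1/4)$, define the event
$$F_{\theta,T}=\{|\check\theta_T-\theta|\le T^{-1/2+a}\}.$$
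Since $\int Q(F_{\theta,T})\,d\theta\le2T^{-1/2+a}$, the set of $\theta$ with $Q(F_{\theta,T})>T^{-1/2+2a}$ has measure at most $2T^{-a}$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies
$$Q(F_{\theta,T})\le T^{-1/2+2a}\quad\text{for all large }T\text{ of the form }2^n,$$
simultaneously for the countably many triples $(c,I,a)$. Fix such a $\theta$ that is regular and has $u^\top Hu>0$. Lemma 1(c) gives $u^\top Ju>0$.

The numerator in the proposition is nondecreasing in $T$, so its normalized limit inferior is attained along powers of two. We may assume that this limit is finite. Then $R_T=O(\log T)$ along the chosen subsequence.

Let $\omega(\eta)$ be the probability that the two best arms differ by at most $\eta$. By Lemma 1(a), $\omega(\eta)\to0$ as $\eta\to0$. The conditional probability of a suboptimal pull in round $t$ is at most $\omega(\eta)+r_t/\eta$.

Consequently, $T^{-1}\sum_tw_t^2\to u^\top Ju$ in probability along the subsequence. Also, $\mathbb E(\sum_tw_t\epsilon_t)^2=O(T)$. These two facts give $\mathbb P_\theta(F_{\theta,T})\to1$. By data processing, the divergence over $T$ rounds satisfies
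$$\mathrm{KL}(\mathbb P_\theta\|Q)\ge\mathbb P_\theta(F_{\theta,T})\log\frac1{Q(F_{\theta,T})}-\log2\ge\Big(\frac12-2a-o(1)\Big)\log T.\tag{4}$$

*Step 3.* The chain rule gives
$$\mathrm{KL}(\mathbb P_\theta\|Q)=\frac1{2\sigma^2}\sum_{t\le T}\mathbb E\big[w_t^2(\hat\theta_t-\theta)^2\big].$$
Moreover,
$$\mathbb E[w_t^2\mid\text{past}]\le u^\top Ju+\|u\|_1^2\big(\omega(\eta)+r_t/\eta\big).$$
Choose $c<u^\top Hu$, and choose $I$ with $\theta\in A_{c,I}$ and $|I|\le\delta/c$. By (3),
$$2\sigma^2\,\mathrm{KL}\le\frac{u^\top Ju+\|u\|_1^2\omega(\eta)}{c^2}\sum_{t\le T}\mathbb E\min\{z_t^2,\delta^2\}+\frac{\|u\|_1^2|I|^2}{\eta}R_T.$$
Divide by the coefficient of the sum, and take $I$ so short that the coefficient of $R_T$ becomes at most $\varepsilon$. Combine this with (4). Letting $a\downarrow0$, $\eta\downarrow0$ and $c\uparrow u^\top Hu$ proves the proposition. □

## Proof of Theorem 1

The bound $G$ at regular parameters follows from Proposition 1. For the other claims, fix a regular $\beta$ at which Proposition 2 holds for all rational $u$, and fix $\varepsilon\in(0,1)$.

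We first separate the two costs. Let $r_t^{\rm out}$ be the part of $r_t$ due to pulls with $x_t\notin V_{a_t}$. If $w\in E$ and $\|w\|_1\le\varepsilon h/2$, each such pull retains at least a fraction $1-\varepsilon$ of its gap under $\beta+w$. All other gaps remain nonnegative. Hence
$$W(\beta+w)-\langle m_t,\beta+w\rangle\ge(1-\varepsilon)r_t^{\rm out}.$$
Rearranging gives
$$r_t\ge(1-\varepsilon)r_t^{\rm out}+\langle m_t-\nabla W(\beta),w\rangle-D(w).\tag{5}$$

By Lemma 1(c), we can diagonalize $H$ and $J$ simultaneously on the range of $J$. Keep the directions on which $H$ is positive, and perturb them to rational vectors $u_1,\dots,u_n$. With $\lambda_i=u_i^\top Hu_i>0$, we can arrange that
$$\sum_i\frac{\lambda_i}{u_i^\top Ju_i}\ge(1-\varepsilon)\operatorname{tr}(HJ^+),\qquad D\Big(\sum_ic_iu_i\Big)\le\frac{1+\varepsilon}2\sum_i\lambda_ic_i^2,$$
where the second inequality holds for all sufficiently small $c_i$, by R1.

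Let $z_{it}=\langle u_i,m_t-\nabla W(\beta)\rangle$. Take $c_i$ to be $z_{it}$ clipped to $[-\delta,\delta]$ and divided by $(1+\varepsilon)\lambda_i$. For small $\delta$, substituting $w=\sum_ic_iu_i$ in (5) gives
$$r_t\ge(1-\varepsilon)r_t^{\rm out}+\sum_i\frac{\min\{z_{it}^2,\delta^2\}}{2(1+\varepsilon)\lambda_i}.$$
Sum over $t$, take expectations, and apply Proposition 2 to each $u_i$ with a sufficiently small coefficient of $R_T$. We obtain
$$(1+\varepsilon)\liminf\frac{R_T}{\log T}\ge(1-\varepsilon)\liminf\frac{R_T^{\rm out}}{\log T}+\frac{1-\varepsilon}{1+\varepsilon}B.$$
Let $\varepsilon\downarrow0$. For a uniformly good policy, also apply Proposition 1. □

## Proof of Proposition 3

By the end of epoch $j$, each arm has at most $j^5$ uniform probes and $j^3$ planned probes. Every alarm is followed by a uniform probe unless it ends an epoch. This proves the bound on the number of probes.

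We use Theorem 1 of Abbasi-Yadkori et al. [2011]. Suppose that rounds are selected before their noise is observed, and let $Z=\sum x_\tau\epsilon_\tau$ and $M=\sum x_\tau x_\tau^\top$ over the selected rounds. With probability at least $1-\delta$, at all times,
$$\|Z\|^2_{(I+M)^{-1}}\le\sigma^2\big(2\log(1/\delta)+\log\det(I+M)\big).\tag{6}$$
Apply (6) with $\delta=e^{-(j+2)^2}$ to both data sets of each arm. This gives $\beta_k\in\mathcal B_k$.

Since $\|Mv\|^2_{(I+M)^{-1}}\ge v^\top Mv-\|v\|^2$, any passing vector $\beta_k+v$ satisfies
$$v^\top Mv\le\|v\|^2+\Big(\sigma\sqrt{2(j+2)^2+\log\det(I+M)}+\|Z\|_{(I+M)^{-1}}\Big)^2.\tag{7}$$
Here $\|v\|\le2\bar b$ and $\log\det(I+M)=O(j^2)$. This proves (a).

Uniform probes are scheduled before their covariates are seen, so those covariates are i.i.d. from $P$. By Hoeffding's inequality,
$$\text{the first $n$ uniform probes of an arm have Gram matrix }\succeq n\Sigma/2,\tag{8}$$
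except with probability $Ce^{-cn}$.

Apply (8) with $n=j^5$. By (a), an arm with $j^5$ uniform probes has $U_k-L_k=O(j^{-3/2})\le1/j$. Thus, wherever no arm is unresolved, all candidates have width at most $1/j$.

An arm with gap at most $1/j$ is a candidate because the confidence sets contain the truth. In particular, an optimal arm $k^*$ is a candidate. Any candidate $k$ then satisfies
$$x^\top\beta_k\ge U_k-1/j\ge L_{k^*}-2/j\ge x^\top\beta_{k^*}-3/j.$$
This proves (b). □

## Proof of Proposition 4

There are three steps:

1. control the exploitation design;
2. identify the estimator with the oracle estimator;
3. compute the regret.

Throughout, $t$ lies in a large epoch $j$. All $o(1)$ terms are deterministic and uniform over that epoch.

*Step 1.* Let $\tilde M_k$ and $Z_k$ be the sums of $xx^\top$ and $x\epsilon$ over the data used for $\hat\beta_k$. Work on the events of Proposition 3 for epochs $j-1$ and $j$. Every exploitation pull in these epochs has gap at most $3/(j-1)<h$, so the covariates used for arm $k$ lie in $V_k$.

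The actual pulls differ from optimal exploitation only on $O(j^5)$ probes and on rounds where the two best arms differ by at most $3/(j-1)$. The latter rounds have probability $o(1)$. Also, $t_{j-2}/t\to0$.

Apply Hoeffding's inequality to the i.i.d. covariates and the sub-Gaussian tail bound to $Z_k$, and take a union bound over the epoch. Outside an event of probability $O(e^{-(j+1)^2})$,
$$\operatorname{range}(\tilde M_k)=V_k,\qquad\tilde M_k/t=\Sigma_k+o(1),\qquad\|Z_k\|\le Cj\sqrt t.\tag{9}$$

*Step 2.* By (9), the projection of the noise onto the column space of the design has squared norm $O(j^2)$.

If $\Pi_k\beta_k\in\Pi_k\mathbb R^S$, then $\mathrm{RSS}(S)$ exceeds the unrestricted residual sum of squares by $O(j^2)$. Otherwise it exceeds it by at least $ct$, which is much larger than $j^3$. Moreover, $\operatorname{rank}(X_S)=\dim\Pi_k\mathbb R^S$. By R4, the selected set therefore satisfies $\Pi_k\mathbb R^S=\Pi_k\mathbb R^{S_k}$.

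It follows that $\hat\beta_k$ gives the same predictions on $V_k$ as the oracle fit $\beta_k+w_k$, where
$$w_k=\big((\tilde M_k)_{S_kS_k}\big)^+(Z_k)_{S_k}.$$
Stack these vectors into $w\in E$, and stack the $(Z_k)_{S_k}$ into $Z$. Pseudo-inversion is continuous on symmetric matrices with a fixed range, so
$$w=(J^++o(1))Z/t,\qquad\|w\|=O(j/\sqrt t).$$

*Step 3.* Let $\mathcal H_t$ be the event that (9) and the conclusions of Proposition 3 hold at the start of round $t$. It is determined by the past.

On $\mathcal H_t$, consider a covariate that leads to exploitation. Every arm that is optimal for $\beta+w$ has true gap at most $1/j$, and so it is a candidate. Every candidate $k$ has $x\in V_k$. Hence the algorithm pulls an arm that is optimal for $\beta+w$.

Extend this rule to all covariates by optimal play for $\beta+w$. Its moment vector $m$ lies in $\partial W(\beta+w)$ and satisfies $\langle m,\beta+w\rangle=W(\beta+w)$. By R1, the conditional exploitation regret is at most
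$$W(\beta)-W(\beta+w)+\langle m,w\rangle=\tfrac12w^\top Hw+o(\|w\|^2).$$

The noise sums are martingales, and different arms use different rounds. Hence $\mathbb E[ZZ^\top]$ is block diagonal, with blocks $\sigma^2\mathbb E(\tilde M_k)_{S_kS_k}$. Since $\tilde M_k/t$ is bounded, (9) gives $\mathbb E[ZZ^\top]=\sigma^2t(J+o(1))$.

The expected exploitation regret in round $t$ is therefore at most
$$\frac{\sigma^2\operatorname{tr}(HJ^+JJ^+)+o(1)}{2t}+O(e^{-(j+1)^2})=\frac{B+o(1)}t+O(e^{-(j+1)^2}).$$
Summing over $t$ proves the claim, because $\sum_jt_je^{-(j+1)^2}<\infty$. □

## Proof of Proposition 5

We say that a statement about epoch $j$ holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(j^{-q})$ for every $q$. Such a statement also holds w.o.p. simultaneously for all epochs between $j^{1/4}$ and $j$.

We use a consequence of R3 and the compactness of $\Theta_k$. For each $\varepsilon>0$ there is $\eta>0$ such that
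$$\beta_k+v\in\Theta_k,\quad\|\Pi_kv\|\le\eta,\quad\psi_k(v)\ge-\eta\quad\Longrightarrow\quad\operatorname{dist}(v,\mathcal D_k)<\varepsilon.\tag{10}$$
If $\mathcal D_k$ is empty, this means that no such $v$ exists.

There are three steps:

1. show that the plans are nearly optimal;
2. show that they are carried out;
3. show that alarms are rare.

*Step 1.* By (8) and a Gaussian tail bound, $\|\bar\beta_k-\beta_k\|\le j^{-1/3}$ w.o.p. Also w.o.p., the menu meets each member of any fixed finite family of nonempty relatively open subsets of $\mathcal X$.

Lemma 1(b) then gives $\bar V_k\subset V_k$. The reverse inclusion follows by taking small neighborhoods of a basis of $V_k$ chosen from $\{g_k>h\}$. So $\bar V_k=V_k$ w.o.p.

Next we compare $\bar{\mathcal D}_k-\beta_k$ with $\mathcal D_k$ at any fixed accuracy. By (10), each point of the former is close to the latter. Conversely, take a finite net of $\mathcal D_k$. Each net point $v$ satisfies $x^\top v-\Delta_k(x)\ge\eta'$, for some $\eta'>0$, on a nonempty relatively open subset of $\mathcal X\setminus V_k$. Hence $\beta_k+v\in\bar{\mathcal D}_k$ w.o.p. The two sets are therefore arbitrarily close in Hausdorff distance w.o.p., or both are empty.

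Fix $\varepsilon\in(0,1)$ and a finitely supported feasible measure $\mu$ of cost at most $G_k+\varepsilon$. Replace each atom $x$ by $\lceil2j(1+\varepsilon)\mu(x)\rceil$ copies of a sufficiently close menu point outside $V_k$. W.o.p., this multiset has fewer than $j^2$ entries and satisfies (2).

The chosen plan thus has estimated cost at most $2j(G_k+C\varepsilon)$. Each entry has estimated gap at least $h/2$, so the plan has at most $Cj$ entries. Here and below, $C$ does not depend on $\varepsilon$.

*Step 2.* Partition the cube into $(2j)^d$ cells of side $1/j$. Except with probability $j(2j)^de^{-j}$, all menu points lie in cells of probability at least $e^{-j}$.

The epoch has order $e^{j^2}$ rounds, so w.o.p. each such cell is visited more than $j^6$ times after the opening probes. There are only $O(j^5)$ probes. Hence every entry of the plan is served.

Combining the two steps, w.o.p. the planned probes of arm $k$ in epoch $j$ satisfy
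$$\sum\Delta_k(x_t)\le2j(G_k+C\varepsilon),\qquad\sum(x_t^\top v)^2\ge(4\sigma^2-C\varepsilon)j,\tag{11}$$
for every $v$ within distance $\varepsilon$ of $\mathcal D_k$.

*Step 3.* Fix $\zeta>0$. We claim that w.o.p. arm $k$ raises no alarm in epoch $j$ once it has $\zeta j^2$ uniform probes.

By (9) and Proposition 3(a), every $\beta_l+v\in\mathcal B_l$ has $\|\Pi_lv\|\le j^{-2}$. So each arm $l$ has width at most $1/j$ at covariates in $V_l$.

Suppose that arm $k$ is unresolved at $x\in\mathcal X$. Then $x\notin V_k$. An optimal arm $k^*$ has $x\in V_{k^*}$, so $L_{k^*}(x)\ge x^\top\beta_{k^*}-1/j$. Since $k$ is a candidate, some $\beta_k+v\in\mathcal B_k$ satisfies
$$x^\top v\ge\Delta_k(x)-2/j.$$
Thus $\|v\|_1\ge h/2$. By (10), $v$ is within distance $\varepsilon$ of $\mathcal D_k$.

Let $M$ be the Gram matrix of the probes of arm $k$. Sum (11) over the epochs from $j^{1/4}$ to $j-1$, and apply (8) to the uniform probes. This gives
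$$v^\top Mv\ge\big(2\sigma^2-C\varepsilon+c\zeta-o(1)\big)j^2.$$

On the other hand, there are $O(j^5)$ probes, so $\log\det(I+M)=O(\log j)$. Apply (6) with $\delta=e^{-j}$ and substitute in (7). W.o.p.,
$$v^\top Mv\le(2\sigma^2+o(1))j^2.$$
The two bounds contradict each other when $\varepsilon$ is small relative to $\zeta$. This proves the claim.

Apply the claim to all epochs between $j^{1/4}$ and $j$. Earlier epochs contain $O(j^{5/4})$ probes. So w.o.p. the first $j$ epochs contain at most $C\zeta j^2$ uniform probes and alarms.

By (11), the planned probes cost at most $(G+C\varepsilon)j^2$ w.o.p. On the exceptional event, the total cost of all probes is $O(j^5)$, which contributes $o(1)$ in expectation. Letting $\varepsilon,\zeta\downarrow0$ completes the proof. □

## Proof of Theorem 2

If $T$ lies in epoch $j$, then $\log T=(1+o(1))j^2$. Propositions 4 and 5 give the regret bound at regular parameters.

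Now let $\beta\in\Theta$ be arbitrary and $\eta>0$. By Proposition 3, once $j>3/\eta$ is large, an exploitation pull has gap at least $\eta$ only on the exceptional event of its epoch. The expected number of pulls with gap at least $\eta$ is therefore
$$O\Big(j^5+\sum_it_ie^{-(i+2)^2}\Big)=O(\log^{5/2}T).$$
So the policy is uniformly good. The last assertion follows from Lemma 1 and Theorem 1. □

## Proof of Corollary 1

Consider an arm of the second type. No nonzero $2s$-sparse vector is orthogonal to $V_k$, so $G_k=0$.

For $w$ supported in block $k$, we have $D(w)\le\mathbb E(|x^\top w|-|g_k(x)|)_+$. The margin condition gives $\mathbb P(|g_k|\le\kappa)\le KC_0\kappa$.

Take $w=\varepsilon\xi$, where $\xi$ is centered Gaussian with covariance $((\Sigma_k)_{S_kS_k})^{-1}$. For each $x$, the variance of $x^\top\xi$ is at most $s/\phi_*$. Hence
$$\mathbb E\,D(\varepsilon\xi)\le KC_0\varepsilon^2s/(2\phi_*).$$
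By Fatou's lemma, block $k$ contributes at most $KC_0s/\phi_*$ to $\operatorname{tr}(HJ^+)$.

An arm of the first type has $\Sigma_k=0$ and contributes nothing to $B$. Some arm is of the second type, so $v^\top\Sigma v\ge\phi_*\|v\|_1^2/s$ for all $2s$-sparse $v$. Each $v\in\mathcal D_k$ has $\|v\|_1\ge h_0$. Therefore $\mu=2\sigma^2sP/(\phi_*h_0^2)$ is feasible in (1). Since $\Delta_k\le2\bar b$, summing over the arms gives the bound. □

## Proof of Corollary 2

*(a)* Every set of positive probability spans $\mathbb R^d$. So $V_k=\mathbb R^d$ and $\mathcal D_k=\emptyset$ in both models.

*(b)* The function $W$ is linear near $\beta$. We have $V_1=\mathbb R^d$, $V_2=\{0\}$ and $\psi_2(v)=v_1+\|v_{-1}\|_1-\gamma$. Conditions R1, R2 and R4 follow.

For R3, suppose that $v\in\mathcal N_2$ and $\psi_2(v)=0$. Either $\beta_{2,1}+v_1<0$, or $\|\beta_2+v\|_1\le\|\beta_2\|_1+\gamma<\bar b$. In both cases, slightly increasing $v_1$ gives a point of $\mathcal D_2$.

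Let $\mu$ be feasible, with mass $n$ and second-moment matrix $M$. Its cost is $n\gamma$, and $M_{ll}\le n$ for all $l$.

Take an allowed support $S\supset S_2$ of size $r$. Consider the vectors $v=(\gamma/r)(1,\pm1,\dots,\pm1)$ on $S$, all of which lie in the closure of $\mathcal D_2$. Averaging their constraints over the signs gives
$$2\sigma^2\le\frac{\gamma^2}{r^2}\operatorname{tr}M_{SS}\le\frac{n\gamma^2}r.\tag{12}$$
This proves the lower bounds on $G^{\rm or}$ and on $G$ when $|S_2|<s$.

The uniform measure on the vertices of the cube with mass $n$ has $M=nI$. In the oracle model, every $v\in\mathcal D_2$ has $\|v\|^2\ge\gamma^2/|S_2|$. So $G^{\rm or}=2\sigma^2|S_2|/\gamma$.

Now let $|S_2|=s$, and suppose that $\beta_{\min}\ge2\gamma/(s+1)$. For $v\in\mathcal D_2$, let $\rho$ be the total magnitude of the non-intercept coefficients of $\beta_2$ that vanish in $\beta_2+v$. Either $\rho=0$ or $\rho\ge\beta_{\min}$. At most $s$ other coordinates of $v$ are nonzero, so
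$$\|v\|^2\ge\beta_{\min}\rho+(\gamma-\rho)_+^2/s.$$
For $\rho\le\gamma$, the right side equals $\gamma^2/s+\rho(s\beta_{\min}+\rho-2\gamma)/s$, which is at least $\gamma^2/s$. For $\rho>\gamma$, it is at least $\beta_{\min}\gamma\ge\gamma^2/s$. The oracle's design is therefore feasible, and $G=G^{\rm or}$.

Conversely, suppose that $\beta_{\min}<2\gamma/(s+1)$ and $G=G^{\rm or}$. Since $\mathcal X$ is compact, some feasible measure has mass $n=2\sigma^2s/\gamma^2$. Equality holds in (12), so $v^\top Mv$ is constant over the sign patterns used there. This forces $M_{1l}=0$ for all $l\in S_2\setminus\{1\}$.

Let $l$ attain $\beta_{\min}$, and pick $l'\notin S_2$. Set $v_l=-\beta_{2,l}$ and $v_1=(\gamma-\beta_{\min})/s$. Put independent random signs times $v_1$ on $(S_2\setminus\{1,l\})\cup\{l'\}$, and zeros elsewhere. Each resulting vector lies in the closure of $\mathcal D_2$. However,
$$\mathbb E\,v^\top Mv\le n\Big(\beta_{\min}^2+\frac{(\gamma-\beta_{\min})^2}s\Big)<\frac{n\gamma^2}s=2\sigma^2,$$
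which contradicts feasibility.

*(c)* If $\|v_{-1}\|_1\le3|v_1|$, at most six non-intercept coordinates exceed $|v_1|/2$ in magnitude. Hence $v^\top\Sigma v\ge v_1^2/8$, which is the compatibility condition.

In the oracle model, $W$ is linear near $\beta$ and $\psi_2(v)=v_1-\gamma$. So $\beta$ is regular, $B=0$ and $G^{\rm or}=2\sigma^2/\gamma$.

In the sparse model, R2 holds, and $\mathcal D_2$ contains $\gamma'e_l$ for every $l\ge2$ and $\gamma'\in(\gamma,\bar b]$. Any feasible measure thus puts mass at least $2\sigma^2/\gamma^2$ on each point $e_1+e_l$. Proposition 1 gives the stated bound. □

## Reference

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Ariu, K., Abe, K., and Proutière, A. Thresholded Lasso bandit. *ICML*, 2022.

Barron, A. and Hengartner, N. Information theory and superefficiency. *Annals of Statistics*, 26(5), 1998.

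Bastani, H. and Bayati, M. Online decision making with high-dimensional covariates. *Operations Research*, 68(1), 2020.

Dong, K. and Ma, T. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.

Goldenshluger, A. and Zeevi, A. A linear response bandit problem. *Stochastic Systems*, 3(1), 2013.

Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

Hao, B., Lattimore, T., and Szepesvári, C. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.

Kim, D. W., Lai, T. L., and Xu, H. Multi-armed bandits with covariates: theory and applications. *Statistica Sinica*, 31, 2021.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

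Lee, H., Hwang, T., and Oh, M. Lasso bandit with compatibility condition on optimal arm. *ICLR*, 2025.

Li, K., Yang, Y., and Narisetty, N. N. Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. *Electronic Journal of Statistics*, 15(2), 2021.

Liu, J. and Song, Y. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400, 2025.

Rissanen, J. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 30(4), 1984.

Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

Wang, X., Wei, M. M., and Yao, T. Minimax concave penalized multi-armed bandit model with high-dimensional covariates. *ICML*, 2018.

Woodroofe, M. A one-armed bandit problem with a concomitant variable. *Journal of the American Statistical Association*, 74(368), 1979.
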